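# Tubes of Optimal Shape for Contraction-Based Adaptive Control with Learned Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tracking for control-affine systems that admit a control contraction metric and whose matched uncertainty has been learned to accuracy $\Delta$, for instance by Gaussian process regression. The $\mathcal{CL}_1$-$\mathcal{GP}$ controller of Gahlawat et al. certifies a round tube in this setting. We replace its low-pass filter by a nonlinear filter that restores the path signature of a precomputed dither. The new controller uses exact state measurements that are at least $\tau$ old.

Suppose that the dynamics and the plan have $r$ bounded derivatives, $\tau$ is small, and adaptation is fast. Then, with high probability and up to a decaying transient, the state stays within $O(\Delta\tau^r)$ of the set that a disturbance of size $O(\Delta)$ can reach from the dithered plan in time $\tau$. Up to a constant factor and the same remainder, this tube has optimal width in all smooth directions at once, among controllers with latency $\tau$ and effort $O(\Delta)$ whose tubes meet it. Its radius is $O(\Delta\tau)$. If the model error is $\Lambda$-Lipschitz, a variant has ultimate radius $O(\min\{\Delta\tau,\Lambda\tau^2\})$, which is optimal for bounded inputs. An ultimate radius $O(\tau)$ holds however poor the learned model is. For a hovering planar quadrotor, the certified ultimate lateral error improves from first to fourth order in $\tau$.

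## 1 Introduction

A motion planner that works with a learned model needs a tube: a set, known before execution, that contains the true state. A thinner tube admits more plans. Faster feedback makes the tube thinner but reduces the tolerance to delay, so the useful question is how thin a tube can be for a given model accuracy and reaction time.

Gahlawat et al. [1] combine control contraction metrics (CCMs), $\mathcal L_1$ adaptive control and Gaussian process (GP) regression. Their main theorem certifies, with probability $1-\delta$, a ball around the desired state. Its radius is at best of order $(\Delta+\Lambda)/\omega$, where $\Delta$ bounds the model error, $\Lambda$ bounds its derivatives, and $\omega$ is the filter bandwidth. A ball gives every coordinate the error of the worst one. Yet a disturbance that goes unnoticed for a time $\tau$ changes the pitch rate of a hovering quadrotor by about $\Delta\tau$, and its lateral position by only about $\Delta\tau^4$. We show that a controller can confine the uncertainty in the state to this unavoidable short-time effect.

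### 1.1 Our Contributions

We work with matched uncertainty, exact state measurements, a CCM, a small latency $\tau$ and fast adaptation. The latency plays the role of $1/\omega$. An integer $r\ge1$ measures the smoothness of the dynamics and the plan. For $r=1$ our assumptions are those of [1], without bounds on the time derivative of the uncertainty or on derivatives of the learning error.

1. **Shape.** Up to a transient and a remainder $O(\Delta\tau^r)$, the tube is a time-$\tau$ reachable set around a precomputed center (Theorem 3.1). No relative degree, flatness, involutivity or controllability is assumed.
2. **Optimality.** Any controller with the same latency, the same model error and effort $O(\Delta)$, whose tube meets ours, is at least a constant fraction as wide in every smooth direction, up to that remainder (Theorem 4.1).
3. **Radius.** The ultimate radius is $O(\Delta\tau)$. With the derivative bounds of [1], it improves from their $(\Delta+\Lambda)\tau$ to $\min\{\Delta\tau,\Lambda\tau^2\}$. This order is optimal for bounded inputs (Corollary 3.1 and Proposition 4.1).
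4. **Safety without learning.** The same controller keeps an ultimate radius $O(\tau)$ when the GP bound fails, even under an additional unknown constant input delay of up to $\tau/8$.

The controller differs from that of [1]. Example 5.1 shows that changing the transfer function of their filter cannot give the same result. The price is a persistent dither of size $O(\Delta)$, with constants that we do not evaluate numerically.

### 1.2 Related Work

The tubes of [1] come from [2], which builds on $\mathcal L_1$ control [3] and CCMs [4, 5]. Robust CCMs [6] optimize a disturbance-to-output gain. For linear nominal models, Tao et al. [7] obtain a separate $\mathcal L_1$ bound for each coordinate by scaling. Zhao et al. [8] obtain exponential convergence under learned dynamics, irrespective of model quality, by inserting an estimation error bound into the Riemannian energy condition. Their feedback acts on the current state. With positive latency, bounded inputs and time-varying model errors, Proposition 4.1 excludes such a guarantee.

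Accuracy of order $\tau^j$ for an output of relative degree $j$ is known from higher-order sliding modes [9]. Gaining one order by reusing the last disturbance estimate, as we do in Corollary 3.1, is known for sampled linear systems [10]. Our contribution is the optimal width for all outputs of a general CCM system, including outputs without a relative degree.

Several ingredients are borrowed. Moving along a loop with controllable linearization is Coron's return method [11]; see also [12]. Regular controls in a free nilpotent group appear in Sussmann's work on local controllability [13], and steering in that group appears in [14]. The Chen–Fliess expansion [15] is used for sampled-data redesign in [16], and signatures are used for open-loop output matching in [17]. Forecasting the state across a delay is predictor feedback [18].

## 2 Preliminaries and Problem Statement

The system is

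$$\dot x=f(x)+B(x)\big(u+h(t,x)\big),\qquad x(0)=x_0,\tag{1}$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The functions $f$ and $B=[b_1\cdots b_m]$ are known. The time argument of $h$ includes the known parameter $\xi(t)$ of [1].

Fix an integer $r\ge1$ and a compact convex set $\mathcal X$. We write $\Omega(\rho,y)$ for the closed Euclidean ball of radius $\rho$ around $y$, and $\operatorname{sat}_b$ for the projection onto $\Omega(b,0)$. Let $\Delta_B=\max_{\mathcal X}\|B\|$.

**Assumption 2.1.** The functions $f,B$ are $C^r$ near $\mathcal X$, and $B$ has full column rank on $\mathcal X$. On $[0,\infty)\times\mathcal X$, the function $h$ is measurable in $t$, bounded by $\Delta_h$, and $\Delta_{h_x}$-Lipschitz in $x$.

For a vector field $Y$, put $L_YM=\partial_YM+M\frac{\partial Y}{\partial x}+\frac{\partial Y}{\partial x}^{\top}M$.

**Assumption 2.2.** There are a smooth symmetric matrix function $M$ and constants $\underline\alpha,\overline\alpha,\lambda>0$ such that, on $\mathcal X$,

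$$\underline\alpha I\preceq M\preceq\overline\alpha I,\qquad L_{b_j}M=0\ \ (1\le j\le m),\qquad B^\top M\zeta=0\ \Rightarrow\ \zeta^\top(L_fM+2\lambda M)\zeta\le0 .$$

Let $d_M(y,y')$ be the least $M$-length of a curve in $\mathcal X$ joining $y$ to $y'$. It lies between $\sqrt{\underline\alpha}\|y-y'\|$ and $\sqrt{\overline\alpha}\|y-y'\|$.

**Assumption 2.3.** The desired state satisfies $\dot x_d=f(x_d)+B(x_d)v_d$ with $v_d\in W^{r-1,\infty}([0,\infty))$. For some $\epsilon>0$ and all $t$,

$$\Omega(\rho_0+2\epsilon,x_d(t))\subset\mathcal X,\qquad \rho_0=d_M(x_d(0),x_0)/\sqrt{\underline\alpha}.$$

If the planner uses a learned model $\nu$ and returns $(x_d,u_d)$, then $v_d=u_d+\nu(t,x_d)$. For $r=1$ this signal need only be bounded.

Put $F(t,x)=f(x)+B(x)v_d(t)$. Let $\varphi_{t,s}(y;\eta)$ be the solution at time $t$ of

$$\dot z=F(t,z)+B(z)\eta(t),\qquad z(s)=y.\tag{2}$$

**Definition 2.1.** A deterministic controller has *latency* $\tau$ if, for every $t$, its input on $[0,t]$ is determined by the state on $[0,(t-\tau)^+]$.

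**Problem Statement:** Given a learned model and a latency $\tau$, design a controller and a precomputable tube that contains the state with high probability and is as thin as possible in every direction. A coarser tube should hold even if learning fails.

### 2.1 Bayesian learning

**Assumption 2.4.** The learner supplies a bounded Borel function $\nu(t,x)$ and a number $\Delta\in(0,\Delta_h]$ such that the event

$$\mathsf G=\{\|h-\nu\|\le\Delta\text{ on }[0,\infty)\times\mathcal X\}$$

has probability at least $1-\delta$.

For a GP posterior mean, this is the first of the three bounds in [1, Theorem 3.1], which follows [19]. If that bound exceeds $\Delta_h$, the controller uses $\nu=0$ and $\Delta=\Delta_h$. All our arguments are deterministic on $\mathsf G$.

### 2.2 $\mathcal{CL}_1$ control

The controller of [1] adds a low-pass filtered estimate of $\nu-h$ to a CCM feedback. Its tube radius $\rho$ must satisfy $\rho^2>\rho_0^2+\zeta_1$, and its ultimate bound exceeds $\sqrt{\zeta_1}$, where

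$$\zeta_1=2\rho\Delta_B\frac{\overline\alpha}{\underline\alpha}\left(\frac{\Delta}{|\omega-2\lambda|}+\frac{\Delta_{\hat h_\xi}+\Delta_{\hat h_x}\Delta_{\dot x_r}}{2\lambda\omega}\right);$$

see [1, Theorem 3.2]. Here $\Delta_{\hat h_\xi}$ and $\Delta_{\hat h_x}$ bound derivatives of $h-\nu$, and $\Delta_{\dot x_r}$ bounds the speed. This gives the order $(\Delta+\Lambda)/\omega$ quoted above. With the filter $\omega/(s+\omega)$ and ideal estimation, the compensation loop has transfer function $\omega/s$ and delay margin $\pi/(2\omega)$. We therefore compare results at $\tau\asymp1/\omega$.

We use the path-integral CCM feedback of [4]. Fix $0<\lambda'<\lambda_1<\lambda_2<\lambda$. The form $L_fM+2\lambda_2M$ is negative definite on the kernel of $B^\top M$. By compactness there is $\varrho>0$ with

$$L_fM+2\lambda_2M\preceq2\varrho MBB^\top M\quad\text{on }\mathcal X.\tag{3}$$

For a shortest curve $\gamma$ from $\bar y$ to $y$, set

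$$k_c(\bar y,y)=-\varrho\int_0^1(B^\top M)(\gamma(s))\,\gamma'(s)\,ds.\tag{4}$$

Its norm is at most a constant times $d_M(\bar y,y)$.

### 2.3 Signatures

Let $\eta$ be an integrable $\mathbb R^m$-valued signal on an interval, and put $\eta_0\equiv1$. For a word $w=w_1\cdots w_j$ in the letters $0,\dots,m$, define

$$S_w(\eta)=\int_{s_1<\dots<s_j}\eta_{w_1}(s_1)\cdots\eta_{w_j}(s_j)\,ds,\qquad S_\emptyset=1 .$$

The family $S(\eta)=(S_w(\eta))_{|w|\le r}$ is the step-$r$ signature of the path $(t,\int^t\eta)$. Scaling amplitude by $b$ and time by $T$ multiplies $S_w$ by $b^{n(w)}T^{|w|}$, where $n(w)$ counts the nonzero letters. Equality of signatures is therefore preserved under a common rescaling.

We use two classical facts.

* The step-$r$ signatures of absolutely continuous paths in $\mathbb R^{m+1}$ form a group $G$ under the truncated tensor product. Concatenation of paths corresponds to multiplication. Every element is the signature of a piecewise linear path [20, Chapter 7].
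* The coefficients of the Lyndon words of length at most $r$ map $G$ bijectively onto a Euclidean space. Every other coefficient is a polynomial in them [21, Chapters 3 and 6].

Let $\mathcal W$ be the set of these Lyndon words other than $0$, and let $\pi:G\to\mathbb R^{\mathcal W}$ list their coefficients. Then $\pi$ is a global chart on each set $G_N=\{\mathbf g\in G:\mathbf g_0=N\}$.

Each $S_w$ is a continuous polynomial on $L^1[0,1]$. Its gradient $\nabla S_w(p)$ is thus a bounded function, with a bound depending only on $m$, $r$ and $\|p\|_{L^1}$. Define

$$P(p)=\det\big(\langle\nabla S_w(p),\nabla S_{w'}(p)\rangle_{L^2}\big)_{w,w'\in\mathcal W}.$$

This nonnegative polynomial is homogeneous of degree $q=2\sum_{w\in\mathcal W}(n(w)-1)$. It is positive exactly where the derivative of $\pi S$ is onto. The next two lemmas are proved in Appendix A.

**Lemma 2.1 (Dither).** There is a step function $\chi$ on $[0,1]$ with $\|\chi\|_\infty=1$, $P(\chi)>0$, and $S_w(\chi)=S_w(0)$ for $|w|\le2$. Put $c_*=4^{-q}P(\chi)/2$. For every bounded $p$ there is $s\in[0,1]$ with $P(p+s\chi)\ge c_*$.

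**Lemma 2.2 (Matching).** For every $A\ge2$ there is $K_0=K_0(m,r,A)\ge1$ with the following property. Let $N\le5$ be a positive integer, and let $p$ be a signal on $[0,N]$ with $\|p\|_\infty\le A+1$. Suppose that $P(p|_J)\ge c_*$ on a unit subinterval $J$. Let $\mu$ vanish on $J$, let $\mathbf g\in G_N$, and suppose that

$$\varepsilon:=\|\mu\|_\infty+\|\pi\mathbf g-\pi S(p)\|\le1/K_0 .$$

Then there is $v$, supported on $J$, with $\|v\|_\infty\le K_0\varepsilon$ and $S(p+\mu+v)=\mathbf g$.

## 3 Signature Filtering with Gaussian Process Learning

Put $T=\tau/2$, $t_k=kT$ and $I_k=[t_k,t_{k+1})$. Fix $A\ge2$. The controller has a saturation level $\ell\in(0,4\Delta_h]$ and a dither amplitude $a=2K_0^2\ell$. Except in Corollary 3.1, we take

$$\ell=4\Delta,\qquad a=K\Delta,\qquad K=8K_0^2 .$$

Thus $K$ depends only on $m,r,A$.

The letter $C$ denotes constants that may depend on $r,A,\lambda'$ and on the data in Assumptions 2.1–2.3, with $h$ entering only through $\Delta_h,\Delta_{h_x}$. The threshold implied by "small $\tau$" has the same dependence. Neither depends on $\tau,\Delta,\ell,\nu$, the adaptation rate, the time, or the center defined next.

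**Definition 3.1.** A *center* is a solution $\bar x$ of (2), with input $\bar\eta$, that has two properties.

* Each rescaled block $p(s)=\bar\eta(t_k+Ts)/a$, $s\in[0,1]$, satisfies $\|p\|_\infty\le A$ and $P(p)\ge c_*$.
* For all $t$, $\Omega(\bar\rho_0+\epsilon,\bar x(t))\subset\mathcal X$, where $\bar\rho_0=d_M(\bar x(0),x_0)/\sqrt{\underline\alpha}$.

Its *short-time reachable set* is

$$\mathcal R(t)=\big\{\varphi_{t,s}(\bar x(s);\bar\eta+v):\ \|v\|_\infty\le a\big\},\qquad s=(t-\tau)^+ .$$

Given a center, the input is

$$u=v_d-\hat h+\eta_u,\qquad \eta_u=\bar\eta+u_c+u_a+u_s .$$

With the residual $d(t)=h(t,x(t))-\hat h(t)$, system (1) becomes $\dot x=F(t,x)+B(x)(\eta_u+d)$.

On each $I_k$, the *state predictor* and *adaptation law* are

$$\dot{\hat x}=F(t,x)+B(x)\eta_u-\Gamma(\hat x-x),\qquad\hat x(t_k)=x(t_k),\qquad\hat\mu=-\Gamma B^\dagger(x)(\hat x-x).\tag{5}$$

The *forecast* made at time $t_k$ is

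$$z_k(t)=\varphi_{t,t_k}(x(t_k);\eta_u)\quad(t_k\le t\le t_{k+3}),\qquad y_k=z_k(t_{k+3}).$$

On $[0,t_3)$, set $u_c=u_a=u_s=0$ and $\hat h(t)=\operatorname{sat}_{\Delta_h}\nu(t,z_0(t))$. At time $t_{k+1}$, the *control law* fixes the input on $I_{k+3}$ as follows.

1. Set $u_c=k_c(\bar x(t_{k+3}),y_k)$.
2. On $W_k=[t_k,t_{k+4})$, let $\mu_k=\mathbf 1_{I_k}\operatorname{sat}_\ell\hat\mu$ and $p_k=\bar\eta+u_a\mathbf 1_{[t_k,t_{k+3})}$. Use Lemma 2.2, rescaled by $a$ and $T$, to choose $u_a$ on $I_{k+3}$ with
$$S(p_k+\mu_k+u_a\mathbf 1_{I_{k+3}})=S(p_k)\quad\text{on }W_k.\tag{6}$$
3. Set $u_s=-T^{-1}\int_{I_k}(\hat\mu-\mu_k)$.
4. Compute $z_{k+1}$ and set $\hat h(t)=\operatorname{sat}_{\Delta_h}\nu(t,z_{k+1}(t))$.

This controller has latency $\tau$. Step 2 is always possible. Indeed, $\|\mu_k\|_\infty\le\ell\le a/K_0$, and $p_k=\bar\eta$ on $I_{k+3}$. Inductively $\|u_a\|_\infty\le K_0\ell\le a$, so $\|p_k\|_\infty\le(A+1)a$. Equation (6) replaces the low-pass filter, and it does not involve $f$ or $B$.

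**Theorem 3.1.** Let Assumptions 2.1–2.4 hold, let $0<\lambda'<\lambda$, let $\tau$ be small, and let $\Gamma\ge\tau^{-r-1}$.

**(i) Safety.** For every center, whether or not $\mathsf G$ occurs, the state stays in $\mathcal X$ and

$$\|x(t)-\bar x(t)\|\le(1+C\tau)e^{-\lambda't}\bar\rho_0+C\tau\qquad(t\ge0).$$

This remains true if the plant receives $u(t-\vartheta)$ for an unknown constant $\vartheta\in[0,\tau/8]$, with $u=0$ at negative times.

**(ii) Shape.** For every center, without the additional delay, the following hold on $\mathsf G$, and hence with probability at least $1-\delta$, for all $t\ge0$:

$$\inf_{z\in\mathcal R(t)}\|x(t)-z\|\le C\big(e^{-\lambda't}\bar\rho_0+\Delta\tau^r\big),\tag{7}$$

$$\|x(t)-\bar x(t)\|\le(1+C\tau)e^{-\lambda't}\bar\rho_0+3K\Delta_B\Delta\tau+C\Delta\tau^r.\tag{8}$$

**(iii) The standard center.** The recursion

$$\bar x(0)=x_d(0),\qquad\bar\eta(t)=a\chi\Big(\frac{t-t_k}{T}\Big)+k_c(x_d(t_k),\bar x(t_k))\quad(t\in I_k)$$

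defines a center with $A=2$. With $r'=\min\{r,2\}$, it satisfies

$$\|\bar x(t_k)-x_d(t_k)\|\le Ca\tau^{r'},\qquad\|\bar x(t)-x_d(t)\|\le2\Delta_Ba\tau+Ca\tau^{r'}.$$

The proof is in Appendix B. For the standard center, the theorem gives, on $\mathsf G$,

$$\|x(t)-x_d(t)\|\le(1+C\tau)e^{-\lambda't}\rho_0+5K\Delta_B\Delta\tau+C\Delta\tau^{\min\{r,2\}}.\tag{9}$$

For $r\ge2$, the leading term of the ultimate radius is independent of the drift, the contraction rate and the condition number of the metric. The decay rate $\lambda'$ is smaller than the rate $\lambda$ in [1], but may be arbitrarily close to it.

The main statement is (7). For example, let a $C^{r+1}$ output $c$ satisfy $L_{b_i}L_f^{k}c\equiv0$ for all $i$ and all $k<j-1$, where $j\le r$. Along the trajectories defining $\mathcal R(t)$, the time derivatives of $c$ of order below $j$ agree initially. The $j$-th derivatives differ by $O(\Delta)$. After the transient, the tube therefore has width $O(\Delta\tau^j)$ in that output.

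The derivative bounds used in [1] give a further order in the radius.

**Corollary 3.1.** Under the hypotheses of Theorem 3.1, let $\Lambda>0$ be given. There is a controller with latency $\tau$ such that, whenever $\mathsf G$ occurs and $h-\nu$ is $\Lambda$-Lipschitz in $(t,x)$,

$$\|x(t)-x_d(t)\|\le\big((1+C\tau)\rho_0+C\Delta\tau\big)e^{-\lambda't}+C\min\{\Delta\tau,\Lambda\tau^2\}\qquad(t\ge0).$$

The constants do not depend on $\Lambda$, and this controller also satisfies Theorem 3.1(i).

This is also proved in Appendix B.

## 4 Optimality of the Tubes

In this section $\nu$ is Lipschitz in $x$. Let $\mathcal H(b)$ be the class of uncertainties $h=\nu(t,x)+d(t)$ with $\|d\|_\infty\le b$. They all satisfy Assumption 2.1 when $\|\nu\|_\infty+b\le\Delta_h$ and $\nu$ is $\Delta_{h_x}$-Lipschitz.

Fix $A_0\ge1$. A controller $\Pi$ with latency $\tau$ is *$b$-admissible* if, for every $h\in\mathcal H(b)$ and all $t$,

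$$\Omega(\epsilon,x(t))\subset\mathcal X,\qquad\|u(t)+\nu(t,x(t))-v_d(t)\|\le A_0b .$$

The second condition says that the corrective effort is proportional to the model error. Let $\mathcal T_\Pi(t)$ be the set of closed-loop states at time $t$ as $h$ ranges over $\mathcal H(b)$. Every valid tube for $\Pi$ contains this set.

Write $\operatorname{osc}_Ec=\sup_Ec-\inf_Ec$. The constants $C$ and the threshold on $\tau$ may now also depend on $A_0$ and the Lipschitz constant of $\nu$.

**Theorem 4.1.** Let Assumptions 2.1–2.3 hold and let $\tau$ be small.

**(i)** There is $K_1=K_1(m,r,A,A_0)$ with the following property. Take any center, any $\Delta$-admissible $\Pi$, any $t\ge2\tau$, and any points $x'\in\mathcal T_\Pi(t-\tau)$ and $z'\in\mathcal R(t-\tau)$. Then every real function $c$ with $\|c\|_{C^{r+1}}\le1$ satisfies

$$\operatorname{osc}_{\mathcal R(t)}c\le K_1\operatorname{osc}_{\mathcal T_\Pi(t)}c+C\big(\|x'-z'\|+\Delta\tau^{r+1}\big).$$

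**(ii)** Take $A=3A_0+1$. For every $3K\Delta$-admissible $\Pi$, there is a center with $\bar x(0)=x_0$ and $\mathcal R(t)\subset\mathcal T_\Pi(t)$ for all $t$.

To interpret (i), take $\bar\rho_0=0$ and suppose that $\mathcal T_\Pi(t-\tau)$ meets the tube (7). Then, at time $t$, our tube is at most $K_1$ times as wide as that of $\Pi$ in every direction $c$, up to $C\Delta\tau^r$. Part (ii) shows that restricting attention to tubes of the form $\mathcal R$ costs only a constant factor in the model error.

*Proof.* We begin with an observation. Let $x^0$ be a closed-loop trajectory of $\Pi$ with residual $d^0$. It solves (2) with input $\eta^0=u+\nu(\cdot,x^0)+d^0-v_d$. Let $v$ be supported in $[s,t]$ with $t-s\le\tau$, and let $z$ solve (2) from $x_0$ with input $\eta^0+v$. By latency, changing the residual after time $s$ does not change $u$ on $[0,t]$. Hence, on $[0,t]$, $z$ is the closed-loop trajectory for the residual

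$$d=d^0+v+\nu(\cdot,x^0)-\nu(\cdot,z),\qquad\|d-d^0\|_\infty\le(1+C\tau)\|v\|_\infty.\tag{10}$$

The estimate follows from Lemma B.1(a).

(i) For a signal $\eta$ on $[t-2\tau,t]$, let $\mathbf s(\eta)$ be $\pi S$ of its rescaling to $[0,2]$, with amplitude unit $\Delta/4$. By Lemma B.1(b), there is a polynomial $Q$, of degree bounded in terms of $m,r$, with

$$\big|c\big(\varphi_{t,t-2\tau}(\bar x(t-2\tau);\eta)\big)-Q(\mathbf s(\eta))\big|\le C\tau^{r+1}\|\eta\|_\infty.\tag{11}$$

The point $z'$ is reached from $\bar x(t-2\tau)$ by an input $\eta^-$ of norm at most $(A+1)K\Delta$. Continue a trajectory of $\Pi$ through $x'$ with zero residual. Its input $\eta^0$ on $[t-\tau,t]$ has norm at most $A_0\Delta$. By (10), all endpoints $\varphi_{t,t-\tau}(x';\eta^0+v)$ with $\|v\|_\infty\le\Delta/2$ belong to $\mathcal T_\Pi(t)$.

Consider the concatenations of $\eta^-$ with these inputs $\eta^0+v$. By Lemma 2.1, a perturbation of norm at most $\Delta/4$ gives $P\ge c_*$ on the rescaled second block. Apply Lemma 2.2 with $\mu=0$ and with $A'=4\max\{(A+1)K,A_0\}$ in place of $A$. Further perturbations of norm at most $\Delta/4$ then make $\mathbf s$ cover a ball $\mathcal B$ of radius $1/K_0(m,r,A')$. By (11) and Lemma B.1(a),

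$$\operatorname{osc}_{\mathcal B}Q\le\operatorname{osc}_{\mathcal T_\Pi(t)}c+C\big(\|x'-z'\|+\Delta\tau^{r+1}\big).$$

Extend the inputs defining $\mathcal R(t)$ by $\bar\eta$ on $[t-2\tau,t-\tau]$. Their values of $\mathbf s$ lie in a concentric ball $\mathcal B'$ whose radius depends only on $m,r,A,A_0$. The oscillations over $\mathcal B$ and $\mathcal B'$ are norms on the finite-dimensional space of polynomials of bounded degree modulo constants. Thus $\operatorname{osc}_{\mathcal B'}Q\le K_1\operatorname{osc}_{\mathcal B}Q$, and by translation $K_1$ does not depend on the common midpoint. A second use of (11) proves the claim.

(ii) We construct a closed-loop trajectory of $\Pi$ block by block. Given the trajectory up to $t_k$, continue it on $I_k$ with zero residual. The resulting input $\eta^0$ has norm at most $3A_0a$. By Lemma 2.1, for some $s\in[0,1]$ the input $\bar\eta=\eta^0+as\chi((\cdot-t_k)/T)$ satisfies the block conditions of Definition 3.1. By (10), it is produced by a residual of norm at most $(1+C\tau)a$.

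The resulting trajectory $\bar x$ starts at $x_0$ and has the required margin by admissibility, so it is a center. By (10) again, every point of $\mathcal R(t)$ is produced by a residual of norm at most $(2+C\tau)a\le3a$. ∎

**Proposition 4.1.** Let a controller with latency $\tau$ keep $x\in\mathcal X$ and $\|u+\nu\|\le U$ for all $h\in\mathcal H(\Delta)$ with $\Lambda$-Lipschitz $d$. If $\tau$ is small, depending also on $U$, then for each $t\ge\tau$ one such $h$ gives

$$\|x(t)-x_d(t)\|\ge\tfrac14\Big(\min_{\mathcal X}\|B\|\Big)\min\{\Delta\tau,\Lambda\tau^2\}.$$

*Proof.* Let $y$ be the state at time $t-\tau$ under zero residual. Choose a unit vector $\mathsf e$ with $\|B(y)\mathsf e\|=\|B(y)\|$, and put

$$d_\pm(s)=\pm\min\{\Delta,\Lambda(s-t+\tau)^+\}\,\mathsf e .$$

By concavity, $V=\int_{t-\tau}^t\|d_+\|\ge\frac12\min\{\Delta\tau,\Lambda\tau^2\}$. Both residuals lead to the same control input on $[0,t]$. Grönwall's inequality gives $\|x_+-x_-\|\le CV$ there. Integrating the dynamics then gives $x_+(t)-x_-(t)=2VB(y)\mathsf e+O(\tau V)$. One of the two states is therefore at least $\frac12V\|B(y)\|$ away from $x_d(t)$. ∎

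## 5 Examples

The examples are analytical. In each, $\nu=0$, $x_d\equiv x_0=0$, $\mathcal X$ is a small ball, and $v=u+h$.

**Example 5.1 (Linear filters lose an order).** Consider

$$\dot x_1=-x_1+v_1,\qquad\dot x_2=-x_2+v_2,\qquad\dot x_3=-2x_3+x_1v_2-x_2v_1 .$$

The forms $dx_1$, $dx_2$ and $dx_3+x_1dx_2-x_2dx_1$ are invariant under both input fields. Their Lie derivatives along $f$ are $-1$, $-1$ and $-2$ times themselves. The sum of their squares is therefore a CCM with $L_fM\preceq-2M$. With $\lambda=1$, the minimum-norm feedback of [1] vanishes near the origin.

Give the controller of [1] the exact estimate of $h$ and a filter $H(s/\omega)I$, where $H$ is any fixed stable strictly proper transfer function. Choose $\omega_0>0$ with $H(i\omega_0)\ne1$, and set $\varpi=\omega_0\omega$. In complex notation, take $h_1+ih_2=\Delta e^{i\varpi t}$. In steady state,

$$v_1+iv_2=(1-H(i\omega_0))\Delta e^{i\varpi t},\qquad x_1+ix_2=\frac{v_1+iv_2}{1+i\varpi}.$$

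Consequently

$$x_3(t)\to\frac{|1-H(i\omega_0)|^2\Delta^2\varpi}{2(1+\varpi^2)}\asymp\frac{\Delta^2}{\omega}.$$

Now use Theorem 3.1 with $r=2$ and the standard center. Each point of $\mathcal R(t)$ is reached in time at most $3T$, with input $O(\Delta)$, from some $\bar x(t_k)=O(\Delta\tau^2)$. Along the way $x_1,x_2=O(\Delta\tau)$, so $x_1v_2-x_2v_1=O(\Delta^2\tau)$. Hence $|x_3(t)|\le C\Delta\tau^2$ for all $t$. For fixed $\Delta$, the actual worst-case error improves from first to second order.

**Example 5.2 (Planar quadrotor).** Consider hover, $v_d=(g,0)$, for

$$\ddot p_x=-v_1\sin\theta,\qquad\ddot p_z=v_1\cos\theta-g,\qquad\ddot\theta=v_2 .$$

With body-frame velocities as coordinates, as in [1], the matrix $B$ is constant. The linearization at hover is controllable. A Lyapunov matrix of a stabilized linearization is therefore a constant CCM near hover.

Take $r=4$ and $A=2$. On $I_k$, let $\bar\eta=(a\chi_1+\varsigma,\,(-1)^ka\chi_2)$, with $\chi$ rescaled to the block and a constant $\varsigma$ to be chosen. A function satisfying $\phi(t+T)=-\phi(t)$ has a primitive with the same property and with norm at most $T\|\phi\|_\infty/2$. We can thus take $\bar\theta$ antiperiodic with $|\bar\theta|\le aT^2$.

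Since $\chi_1$ has zero mean, some $\varsigma=O(a^2\tau^4)$ gives the $T$-periodic function $\ddot{\bar p}_z$ zero mean. We take $\bar p_z$ periodic and of size $O(a\tau^2)$. Finally, $\ddot{\bar p}_x$ is antiperiodic and of size $O(a\tau^2)$, so we can take $\bar p_x=O(a\tau^4)$.

Changing the sign of one input conjugates the Gram matrix by a diagonal sign matrix, and so preserves $P$. Thus $\bar x$ is a center for small $\tau$, with $\bar\rho_0=O(\Delta\tau)$. Along the trajectories defining $\mathcal R(t)$, both $\theta$ and $\ddot p_x-\ddot{\bar p}_x$ are $O(\Delta\tau^2)$. By (7),

$$|p_x(t)|\le C\Delta\tau^4+C\Delta\tau e^{-\lambda't}.$$

The exponent is optimal among controllers with latency $\tau$ that keep $v_1\ge g/2$ and $|\theta|\le\pi/3$. Apply moment residuals $\pm\Delta$ during the last $\tau$ units of time. After time $s$, the two pitch angles differ by $\Delta s^2$ and the lateral accelerations by at least $g\Delta s^2/4$, with a fixed sign. The final positions differ by at least $g\Delta\tau^4/48$.

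**Example 5.3 (The center must move).** Consider $\dot x_1=-x_1+v$ and $\dot x_2=-x_2+x_1^2$, for which $M=I$ is a CCM near the origin. For the standard center, $\mathcal R(t)$ has width $O(\Delta^2\tau^3)$ in $x_2$.

Take any controller with latency $\tau\le1$. On an interval of length $\tau$, the residuals $\pm\Delta$ separate $x_1$ by at least $\Delta s$ after time $s$. One of them therefore gives $\int x_1^2\ge\Delta^2\tau^3/12$. Choosing that sign on each successive interval makes $\liminf x_2$ at least a constant times $\Delta^2\tau^2$. For fixed $\Delta$, no tube that contains $x_d=0$ can thus have width $O(\tau^3)$ in $x_2$. The tube (7) with $r\ge3$ does have this width.

## 6 Conclusion

For CCM systems with matched uncertainty, signature filtering removes the effect of old model errors to the order allowed by the smoothness of the dynamics and the plan. What remains is the effect of the most recent errors, which no controller with the same latency can observe in time.

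The results require exact state measurements, small $\tau$ and fast adaptation, and the constant $K$ may be large for large $r$. Only the coarse safety bound is proved under an unknown input delay. Explicit constants, measurement noise and unmatched uncertainty remain to be treated.

## Appendix A. Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* Let $\Psi_N$ send $N$ increments $(s_i,z_i)\in\mathbb R\times\mathbb R^m$ to the Lyndon coordinates of the corresponding piecewise linear path. These maps are polynomial, and their images together cover $\mathbb R\times\mathbb R^{\mathcal W}$. By Sard's theorem, some $\Psi_N$ has a point with surjective derivative.

Such points are dense, since a nonzero polynomial minor is nonzero on a dense set. Choose one with all $s_i>0$ and $z_1\ne0$. Multiplying all $s_i$ by a positive number acts diagonally on the coordinates, so we may assume $\sum s_i=1$. The coordinate of the word $0$ is $\sum s_i$. Hence the remaining coordinates have surjective derivative along the hyperplane $\sum s_i=1$.

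Points $\theta$ of this hyperplane near the chosen point $\theta_0$ define step functions $p_\theta$, equal to $z_i/s_i$ on successive intervals of length $s_i$. They satisfy $\|p_\theta-p_{\theta_0}\|_{L^1}=O(\|\theta-\theta_0\|)$. Put $p=p_{\theta_0}$. If $\sum_wc_w\nabla S_w(p)=0$, then $\sum_wc_wS_w(p_\theta)$ varies by $O(\|\theta-\theta_0\|^2)$, and surjectivity forces $c=0$. So $P(p)>0$.

Let $p^1$ be $p$ followed by $s\mapsto-p(1-s)$, and let $p^2$ be $p^1$ followed by $-p^1$. The primitive of $p^1$ retraces itself, so $S_i(p^2)=S_{ij}(p^2)=0$ for $i,j\ge1$. The primitive of $p^2$ has zero mean, so $S_{i0}(p^2)=0$. Also $S_{0i}=4S_i-S_{i0}=0$.

Perturbing the first quarter of $p^2$ by $v$ gives the signature $S(p+v)\mathbf g$ for a fixed $\mathbf g$. Right multiplication by $\mathbf g$ is a diffeomorphism from $G_1$ to $G_4$. So the derivative of $\pi S$ at $p^2$ is onto. Rescaling $p^2$ in time and amplitude gives $\chi$.

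Finally, for any bounded $p$, the polynomial $s\mapsto P(p+s\chi)$ has degree $q$ and leading coefficient $P(\chi)$. By Chebyshev's bound for monic polynomials, its maximum on $[0,1]$ is at least $4^{-q}P(\chi)$. ∎

*Proof of Lemma 2.2.* All bounds in this proof depend only on $m,r,A$. Let $\mathbf g_-$ and $\mathbf g_+$ be the signatures of $p+\mu$ before and after $J$. We must solve

$$S(p|_J+v)=\mathbf g':=\mathbf g_-^{-1}\mathbf g\,\mathbf g_+^{-1}\in G_1 .$$

Multiplication and inversion are polynomial, so $\|\pi\mathbf g'-\pi S(p|_J)\|\le K'\varepsilon$ for $\varepsilon\le1$.

Put $v_c=\sum_{w\in\mathcal W}c_w\nabla S_w(p|_J)$ and $\Phi(c)=\pi S(p|_J+v_c)$. The derivative $\mathsf H=D\Phi(0)$ is the Gram matrix. It has bounded entries and determinant at least $c_*$, so $\mathsf H^{-1}$ is bounded. The second derivative of $\Phi$ is bounded on the unit ball. Hence

$$c\mapsto c-\mathsf H^{-1}\big(\Phi(c)-\pi\mathbf g'\big)$$

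is $\frac12$-Lipschitz on a ball of fixed radius. For small $\varepsilon$ it maps that ball into itself. Its fixed point satisfies $\|c\|\le2\|\mathsf H^{-1}\|K'\varepsilon$. Since $\pi$ is injective on $G_1$ and the gradients are bounded, $v_c$ has the required properties for large enough $K_0$. ∎

## Appendix B. Proofs of Theorem 3.1 and Corollary 3.1

We first estimate the flow over short intervals, then the contraction over one block, and then the estimation error. In the three lemmas, $\tau$ is small, intervals have length at most $3\tau$, and all signals are bounded by a constant $C$. Initial points are at distance at least $\epsilon/4$ from the complement of $\mathcal X$. Solutions then remain in $\mathcal X$ and have bounded speed.

**Lemma B.1 (Flow estimates).**

(a) Forward or backward in time,

$$\|\varphi_{t,s}(y;\eta)-\varphi_{t,s}(y';\eta')\|\le(1+C\tau)\Big(\|y-y'\|+\Delta_B\sup_{s'}\Big\|\int_s^{s'}(\eta-\eta')\Big\|\Big),$$

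where $s'$ ranges between $s$ and $t$.

(b) Let $s<t$, $1\le j\le r$ and $\|c\|_{C^{r+1}}\le C$. There are coefficients $c_w$, bounded by $C$ and independent of $\eta$, such that

$$\Big|c(\varphi_{t,s}(y;\eta))-\sum_{|w|\le j}c_wS_w(\eta)\Big|\le C\tau^{j+1}\|\eta\|_\infty .$$

(c) Suppose that $S_w(p)=S_w(p')$ for $|w|\le j$ and that $\int_s^t\sigma=\int_s^t\sigma'$. Then

$$\|\varphi_{t,s}(y;p+\sigma)-\varphi_{t,s}(y;p'+\sigma')\|\le C\tau^{j+1}(\|p\|_\infty+\|p'\|_\infty)+C\tau^2(\|\sigma\|_\infty+\|\sigma'\|_\infty).$$

*Proof.* (a) Subtract the integral equations of the two solutions $z,z'$. Integration by parts bounds $\int B(z')(\eta-\eta')$ by $\Delta_B+C\tau$ times the supremum. The other integrals are at most $C\int\|z-z'\|$. Apply Grönwall's inequality.

(b) Put $\mathsf L_0=\partial_t+F\cdot\nabla$ and $\mathsf L_i=b_i\cdot\nabla$. For $w=w_1\cdots w_k$, let $\psi_w=\mathsf L_{w_1}\cdots\mathsf L_{w_k}c$.

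For $|w|\le r$, the function $\psi_w$ is a finite sum of products. Each product has a $C^1$ factor in $x$, and a factor in $t$ that is a polynomial in derivatives of $v_d$ of order less than the number of zeros in $w$. Thus $\psi_w$ is bounded and Lipschitz in $x$. It is also Lipschitz in $t$ unless $w=0^r$.

Applying the fundamental theorem of calculus $j$ times along the solution $z$ gives

$$c(z(t))=\sum_{|w|<j}\psi_w(s,y)S_w(\eta)+\sum_{|w|=j}\int_{s<s_1<\dots<s_j<t}\psi_w(s_1,z(s_1))\prod_{i=1}^j\eta_{w_i}(s_i)\,ds_i .$$

For $w\ne0^j$ in the last sum, replace $\psi_w(s_1,z(s_1))$ by $\psi_w(s,y)$. The product contains a component of $\eta$, so the error is at most $C\tau^{j+1}\|\eta\|_\infty$. For $w=0^j$, replace $z$ by the solution with $\eta=0$. By (a), the error has the same bound. The resulting term is a bounded multiple of $S_{0^j}$, independent of $\eta$.

(c) Apply (b) to the coordinate functions. The terms with $|w|\le1$ agree. For $2\le|w|\le j$, use $S_w(p)=S_w(p')$ and $|S_w(p+\sigma)-S_w(p)|\le C\tau^2\|\sigma\|_\infty$, together with the same bound for $p',\sigma'$. ∎

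**Lemma B.2 (Contraction with held feedback).** Let the curve $\gamma$ in (4) stay at distance at least $\epsilon/4$ from the complement of $\mathcal X$. Then

$$d_M\big(\varphi_{t+T,t}(\bar y;\eta),\ \varphi_{t+T,t}(y;\eta+k_c(\bar y,y))\big)\le e^{-\lambda_1T}d_M(\bar y,y).$$

Without the feedback, the distance grows by a factor of at most $1+C\tau$ in time $3T$.

*Proof.* Let $\kappa(s)$ be the expression (4) with upper limit $s$. Let $z(\cdot,s)$ solve (2) from $\gamma(s)$ with input $\eta+\kappa(s)$, and put $\zeta=\partial_sz$. The variational equation gives

$$\|z-\gamma(s)\|\le C\tau,\qquad\|\zeta-\gamma'(s)\|\le C\tau\|\gamma'(s)\| .$$

Therefore $\kappa'(s)=-\varrho(B^\top M)(z)\zeta+O(\tau\|\zeta\|)$. Using $L_{b_j}M=0$ and (3), we obtain

$$\frac{d}{dt}\zeta^\top M\zeta=\zeta^\top(L_fM)\zeta+2\zeta^\top MB\kappa'(s)\le(-2\lambda_2+C\tau)\zeta^\top M\zeta\le-2\lambda_1\zeta^\top M\zeta .$$

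The length of the curve $s\mapsto z$ thus shrinks by the stated factor. With $\kappa=0$, the derivative is at most $C\zeta^\top M\zeta$, which gives the second claim. ∎

Write $D_k=\|d\|_{L^\infty(I_k)}$ and $X_k=\|\hat\mu-\mu_k\|_{L^\infty(I_k)}$.

**Lemma B.3 (Estimation).** For $t\in I_k$,

$$\|\hat\mu(t)\|\le2D_k,\qquad\int_{I_k}\|\hat\mu\|\le\tfrac32\int_{I_k}\|d\|,\qquad\Big\|\int_{t_k}^t(d-\hat\mu)\Big\|\le\frac{2D_k}{\Gamma}.$$

*Proof.* By (5),

$$\hat\mu(t)=\int_{t_k}^t\Gamma e^{-\Gamma(t-s)}B^\dagger(x(t))B(x(s))\,d(s)\,ds .$$

Moreover, $\|B^\dagger(x(t))B(x(s))-I\|\le C(t-s)$. This gives the first two bounds.

Let $\mu^0$ be the same integral with the matrix factor replaced by $I$. Then $\|\hat\mu-\mu^0\|\le CD_k/\Gamma$ and $\|\mu^0\|\le D_k$. Since $\dot\mu^0=\Gamma(d-\mu^0)$, we have $\int_{t_k}^t(d-\mu^0)=\mu^0(t)/\Gamma$. The third bound follows. ∎

*Proof of Theorem 3.1.* Steps 1, 2, 3 and 5 hold for every $\ell\in(0,4\Delta_h]$. They use nothing about $\hat h$ except $\|\hat h\|\le\Delta_h$.

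**Step 1: the forecast error.** While the state and the forecasts are in $\mathcal X$, all signals are bounded by a constant. Indeed, $\|d\|\le2\Delta_h$ and $\|u_c\|\le C$. Also $\|\bar\eta\|+\|u_a\|\le(A+1)a$, and both $\hat\mu$ and $u_s$ are bounded by $2\Delta_h\Delta_B\max_{\mathcal X}\|B^\dagger\|$.

Put $e_k=d_M(\bar x(t_{k+3}),y_k)$, and suppose that

$$e_k/\sqrt{\underline\alpha}\le\bar\rho_0+\epsilon/2.\tag{12}$$

The shortest curve from $\bar x(t_{k+3})$ to $y_k$ then stays at distance at least $\epsilon/2$ from the complement of $\mathcal X$. The point $x(t_k)$ is within $C\tau$ of $y_k$. Hence the state on $I_k$ and the forecast $z_{k+1}$ stay in $\mathcal X$, and the lemmas apply on $W_k$.

By definition,

$$y_{k+1}=\varphi_{t_{k+4},t_k}\big(x(t_k);\eta_u+d\mathbf 1_{I_k}\big).$$

By Lemmas B.1(a) and B.3, replacing $d$ by $\hat\mu$ moves this point by at most $CD_k/\Gamma\le CD_k\tau^{r+1}$. On $W_k$ we have $\eta_u+\hat\mu\mathbf 1_{I_k}=p'+\sigma'$, where

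$$p'=p_k+\mu_k+u_a\mathbf 1_{I_{k+3}},\qquad\sigma'=u_c+u_s+\hat\mu\mathbf 1_{I_k}-\mu_k .$$

Compare this input with $p_k+\sigma$, where $\sigma=u_c+u_s\mathbf 1_{[t_k,t_{k+3})}$. Equation (6) gives $S(p')=S(p_k)$, and the choice of $u_s$ gives $\int\sigma'=\int\sigma$. Both $\sigma$ and $\sigma'$ are bounded by $C\max_{k-3\le j\le k}(e_j+X_j)$, with negative indices omitted. Furthermore,

$$\varphi_{t_{k+4},t_k}(x(t_k);p_k+\sigma)=\varphi_{t_{k+4},t_{k+3}}(y_k;\bar\eta+u_c).$$

Lemmas B.1(c) and B.2 now give, for a constant $C_0$,

$$e_{k+1}\le e^{-\lambda_1T}e_k+C\tau^2\max_{k-3\le j\le k}e_j+C_0\tau\beta_k,\qquad\beta_k=(a+D_k)\tau^r+\tau\max_{k-3\le j\le k}X_j.\tag{13}$$

**Step 2: induction.** By Lemma B.2, $e_0\le E_0:=(1+C\tau)\sqrt{\underline\alpha}\,\bar\rho_0$. Define $E_{k+1}=e^{-\lambda'T}E_k+C_0\tau\beta_k$. Then

$$E_k\le e^{-\lambda't_k}E_0+C\sup_{j<k}\beta_j.\tag{14}$$

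Suppose that the state and forecasts have stayed in $\mathcal X$ through index $k$, and that $e_j\le E_j$ for $j\le k$. Since $\beta_j\le C\tau$, inequality (14) implies (12) for small $\tau$. Also $E_j\le2E_k$ for $k-3\le j\le k$, and $e^{-\lambda_1T}+2C\tau^2\le e^{-\lambda'T}$. Thus (13) gives $e_{k+1}\le E_{k+1}$, and the induction continues for all $k$.

For $t\in I_k$, apply Lemma B.1(a) backward from $y_{k+1}$ and $\bar x(t_{k+4})$. Since $\|u_c\|\le CE_{k+1}$ on $W_k$, we get

$$\|x(t)-\bar x(t)\|\le(1+C\tau)\Big(\frac{E_{k+1}}{\sqrt{\underline\alpha}}+\Delta_B\int_{W_k}\|u_a+u_s+d\mathbf 1_{I_k}\|\Big).\tag{15}$$

Together with (14) and $\beta_j\le C\tau$, this proves (i) for $\vartheta=0$.

**Step 3: unknown input delay.** Include $u(t-\vartheta)-u(t)$ in $d$. Steps 1 and 2 remain valid provided that $d$ and $u_s$ are bounded independently of $\tau$.

Let $U_0$ bound $u-u_s$, and put $U_1=12(\Delta_h+U_0)$. Add to the induction hypothesis that $\|u_s\|\le U_1$ on all blocks fixed so far. Then $d$ is bounded on $I_k$. Since $u_s$ is constant on blocks and $\vartheta\le T/4$,

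$$\frac1T\int_{I_k}\|d\|\le2(\Delta_h+U_0)+\tfrac12U_1 .$$

By Lemma B.3, the next value of $u_s$ has norm at most $3(\Delta_h+U_0)+\frac34U_1=U_1$. This completes (i).

**Step 4: the tube on $\mathsf G$.** Let $D=\sup_kD_k\le2\Delta_h$. The forecast used in $\hat h(t)$ is within $C\tau D$ of $x(t)$. Projection onto $\Omega(\Delta_h,0)$ does not increase the distance to $h(t,x(t))$. On $\mathsf G$, therefore,

$$D\le\Delta+C\Delta_{h_x}\tau D,$$

so $D\le2\Delta$. Lemma B.3 gives $\|\hat\mu\|\le4\Delta=\ell$. Hence $X_k=0$, $u_s=0$, and

$$E_k\le e^{-\lambda't_k}E_0+C\Delta\tau^r.\tag{16}$$

We also have

$$\|u_a+d\mathbf 1_{I_k}\|\le(K_0+1)\ell\le a/K_0.\tag{17}$$

The window $W_k$ has length $2\tau$, so (15)–(17) prove (8).

For $t\in I_0$, we have $x(t)=\varphi_{t,0}(x_0;\bar\eta+d)$, and (7) follows from Lemma B.1(a). Now let $t\in I_k$ with $k\ge1$. On the five blocks $[t_{k-1},t_{k+4}]$, put

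$$\mu=(u_a+d\mathbf 1_{I_k})\mathbf 1_{[t,t_{k+4}]} .$$

By (17) and Lemma 2.2, there is $v$, supported on $I_{k-1}$, with $\|v\|_\infty\le a$ and $S(\bar\eta+\mu+v)=S(\bar\eta)$. Let $z$ solve (2) from $\bar x(t_{k-1})$ with input $\bar\eta+\mu+v$. Since $I_{k-1}\subset[t-\tau,t]$ and $\mu$ vanishes before $t$, we have $z(t)\in\mathcal R(t)$.

Lemma B.1(c) gives $\|z(t_{k+4})-\bar x(t_{k+4})\|\le Ca\tau^{r+1}$. On the other hand,

$$z(t_{k+4})=\varphi_{t_{k+4},t}(z(t);\bar\eta+\mu),\qquad y_{k+1}=\varphi_{t_{k+4},t}(x(t);\bar\eta+\mu+u_c).$$

Applying Lemma B.1(a) backward yields

$$\|x(t)-z(t)\|\le C\big(E_{k+1}+a\tau^{r+1}\big).$$

With (16), this proves (7).

**Step 5: the standard center.** Put $\bar e_k=d_M(x_d(t_k),\bar x(t_k))$, so that $\bar e_0=0$. Apply Lemma B.2 with $\eta=0$. Apply Lemma B.1(c) with $j=r'$, with $p$ the rescaled dither, $p'=0$, and $\sigma=\sigma'$ the held feedback. As long as $\bar e_k\le\sqrt{\underline\alpha}\,\epsilon$, these give

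$$\bar e_{k+1}\le(e^{-\lambda_1T}+C\tau^2)\bar e_k+Ca\tau^{r'+1}.$$

By induction, $\bar e_k\le Ca\tau^{r'}$ for all $k$. Each rescaled block of $\bar\eta$ is therefore within $C\tau$ of $\chi$ in the supremum norm. For small $\tau$ it has norm at most $2$ and satisfies $P\ge c_*$.

Lemma B.1(a) gives the stated bound between grid points. That bound is at most $\epsilon$ for small $\tau$, so Assumption 2.3 supplies the margin required of a center. ∎

*Proof of Corollary 3.1.* Use the standard center, and change the last step of the control law to

$$\hat h(t)=\operatorname{sat}_{\Delta_h}\big(\nu(t,z_{k+1}(t))+o_k\big),\qquad o_k=\frac1T\int_{I_k}\big(\hat\mu(s)+\hat h(s)-\nu(s,x(s))\big)\,ds .$$

Steps 1, 2, 3 and 5 above still apply.

Suppose that $\mathsf G$ occurs and that $h-\nu$ is $\Lambda$-Lipschitz. By Lemma B.3 and $\Gamma\ge\tau^{-2}$, the vector $o_k$ is within $4\tau D_k$ of the mean of $(h-\nu)(s,x(s))$ over $I_k$. For $t\in I_{k+3}$, this mean is within $C\Lambda\tau$ of $(h-\nu)(t,z_{k+1}(t))$. Accounting for the forecast error as in Step 4 gives

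$$D_{k+3}\le C\Lambda\tau+C\tau\max_{k\le j\le k+3}D_j .$$

For small $\tau$, this implies $D_{k+3}\le C_1\Lambda\tau+\frac18\max_{k\le j\le k+2}D_j$, with $C_1$ independent of $\ell$. The argument of Step 4 gives $D_0,D_1,D_2\le2\Delta$. By induction,

$$D_k\le2C_1\Lambda\tau+8\Delta\,2^{-k}.$$

If $C_1\Lambda\tau>\Delta$, use the unmodified controller and (9). Otherwise take $\ell=4C_1\Lambda\tau$. Then

$$X_k\le(2D_k-\ell)^+\le16\Delta\,2^{-k},\qquad\beta_k\le C\Lambda\tau^2+C\Delta\tau2^{-k}.$$

For small $\tau$ we have $e^{\lambda'T}\le3/2$. The recursion for $E_k$ therefore gives

$$E_k\le(E_0+C\Delta\tau^2)e^{-\lambda't_k}+C\Lambda\tau^2 .$$

The integral in (15) is at most $C\Lambda\tau^2+C\Delta\tau2^{-k}$. Finally, $\|\bar x-x_d\|\le Ca\tau\le C\Lambda\tau^2$ by Step 5. Adding these bounds proves the corollary. ∎
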